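\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{microtype,mathtools,amssymb,amsthm,booktabs,array,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\title{A Short Proof of Parameter-Free Interval-Dynamic Regret under Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\N}{\mathcal N}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\ind}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\setlist[enumerate]{leftmargin=*,itemsep=3pt,topsep=5pt}
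\LinesNumbered\DontPrintSemicolon
\SetKwInput{KwInput}{Input}
\renewcommand{\paragraph}[1]{\par\medskip\noindent\textbf{#1}\enspace}

\begin{document}
\maketitle

\begin{abstract}
Consider online convex optimization in which each round reveals a single unbiased subgradient whose noise has a bounded conditional $p$th moment, $1<p\le2$. Aggarwal recently showed that a learner ignorant of $G,\sigma,p$ can guarantee
\[
\E\Reg_I(u)\le\min\!\left\{GDn,\ C\!\left[GD\sqrt{n(\Lambda_I+\log^2(2T))}
+\sigma Dn^{1/p}(\Lambda_I+\log^2(2T))^{(p-1)/p}\right]\right\}
\]
on each fixed interval $I$ of length $n$, against each comparator of normalized path length $\Lambda_I$. We give a short, self-contained proof of this guarantee, with $C=620$, by means of a simpler learner. It runs one clipped gradient descent per dyadic scale and combines them by a fixed-share rule. Clipping bias is offset by a penalty equal to the running maximum of a counter, and the counter is not allowed to fall below $T^{-2}$. This floor lets the weight analysis start at any round, so the proof needs no dyadic windows, restarts, priors, or scale phases.
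\end{abstract}

\section{Introduction}\label{sec:intro}
Interval-dynamic regret asks a learner to track a moving comparator on every stretch of time, without being told which stretch will be examined. Heavy-tailed feedback makes this difficult. Short stretches call for large learning rates, and multiplicative weights can use such rates only if the observations are clipped. Clipping creates a bias that can accumulate linearly over a long stretch. Its size depends on noise statistics that the learner does not know.

Suppose the domain has diameter $D$, mean subgradients have norm at most $G$, and the noise has conditional $p$th moment at most $\sigma^p$. For an interval $I$ on which the comparator travels a distance $P_I$, we use the notation of \citet{aggarwal2026b}:
\begin{gather}
 n=|I|,\qquad \Lambda_I=1+P_I/D,\qquad \rho=(p-1)/p,\qquad L=\log(2T),\notag\\
 \B_I(q)=GD\sqrt{nq}+\sigma Dn^{1/p}q^\rho.\label{eq:benchmark}
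\end{gather}
The main theorem of that paper \citep[Theorem IV.4]{aggarwal2026b} provides one parameter-free learner with expected regret $O(\B_I(\Lambda_I+L^2))$ on every fixed interval. We know of no other proof. Our aim is to reach the same guarantee with much less machinery.

\paragraph{Main result and its scope.}
Theorem~\ref{thm:main} states that
\begin{equation}\label{eq:intro-main}
 \E\Reg_I(u)\le\min\{GDn,\ 620\,\B_I(\Lambda_I+L^2)\}.
\end{equation}
The assumptions, the learner's inputs, and the rate are those of the original theorem, and the constant is again uniform over $p$. Each round still takes one oracle query and $O(\log T)$ projections. The simplification comes from changing the learner, so we make no claim about the original algorithm. We also do not reprove the general sleeping-expert theorem, the known-statistics bound, or the lower bound of \citep{aggarwal2026b}.

\paragraph{Technical novelty: a counter with a floor.}
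We keep the central idea of \citet{aggarwal2026b}. Each learning rate pays a penalty for its clipping bias, and a counter learns the penalty by comparing the bias caused with the penalty paid. The original counters retain negative balances, and their increments are summed from the most recent reset of the master. Our counters are multiplicative and stay in $[T^{-2},e]$. Their logarithmic increments therefore sum to at most $2L$ over \emph{any} interval, whatever happened earlier. Only $O(L)$ counters can run alongside a given one, so calibration costs $O(L^2)$ on every sample path, and the master is never reset. The floor itself costs an additive $T^{-4}$ per round in one supermartingale.

\paragraph{Technical novelty: one scale for the whole interval.}
A single number $b$ fixes an expert's clipping level, its stepsize, and its learning rate in the master. For every power of two $b\ge G+\sigma$, the expected regret is at most a constant times
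\[
 bD\bigl[\Lambda_I+L^2+n(G/b)^2+n(\sigma/b)^p\bigr].
\]
Comparator movement and interval adaptation have the same coefficient here. One deterministic choice of $b$ thus gives their additive combination in \eqref{eq:intro-main}, without cutting $I$ into dyadic pieces.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A simpler learner.} Algorithm~\ref{alg:main} keeps one point and three numbers for each of $O(\log T)$ scales.
\item \textbf{A short proof at full strength.} Lemma~\ref{lem:master} is a pathwise weight calculation, and Lemma~\ref{lem:penalty} is an application of Ville's inequality. Together with the usual gradient-descent estimate they give Theorems~\ref{thm:scale} and~\ref{thm:main}. No lemma of \citep{aggarwal2026b,aggarwal2026a} is assumed. Table~\ref{tab:comparison} compares the two arguments.
\end{enumerate}

\section{Related Work}\label{sec:related}
\paragraph{Static and dynamic regret.}
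Proposition~\ref{prop:base} is the gradient-descent calculation of \citet{zinkevich2003}. Ader \citep{zhang2018} adapts to path length by feeding one gradient to a geometric grid of stepsizes, as we do. For heavy-tailed noise on the full horizon, the static rate is due to \citet{liu2026} and the dynamic rate to \citet{aggarwal2026a}.

\paragraph{Interval and strongly adaptive regret.}
Guarantees on all intervals are usually built from experts attached to time windows \citep{hazan2009,daniely2015}. With bounded gradients, \citet{cutkosky2020} and \citet{zhang2020adaptive} obtain such guarantees against moving comparators. We localize in time by fixed share \citep{herbster1998}, whose interval regret is studied by \citet{adamskiy2016}.

\paragraph{Heavy tails and adaptive aggregation.}
The closest work is \citep{aggarwal2026b}. From it we take the bounded multiplier, the penalty calibrated by bounded responses, the exponential test that controls the largest penalty in expectation, and the accounting of $L^2$ as $L$ rates times $L$ penalty levels. Lemmas~\ref{lem:master} and~\ref{lem:penalty} are counterparts of its Lemmas IV.1 and IV.2.

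The remaining components also have precedents. The weight update is Prod \citep{cesabianchi2007} with several learning rates \citep{gaillard2014}. MetaGrad \citep{vanerven2021,mhammedi2019} ties each expert's stepsize to its master rate, keeps a sliding window of active rates, and uses the fact that the rounds before a rate becomes active are cheap. Gradient clipping appears in heavy-tailed online learning in \citep{zhangcutkosky2022}, and \citet{liautaud2026} aggregate over clipping levels. The function $\min\{r,r^2\}$ is used to handle unknown $p$ in \citep{aggarwal2026b} and by \citet{shibukawa2026}, who extend the full-horizon expert bounds of \citet{moulin2025} to $p<2$. On a logarithmic scale, our counter is the CUSUM recursion of \citet{page1954}. Compensating for its floor by a term linear in time is the standard device for the Shiryaev--Roberts statistic \citep{pollak1987}.

\begin{table}[t]
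\centering\small
\caption{Two routes to the bound $O(\B_I(\Lambda_I+L^2))$ with unknown $G,\sigma,p$.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.19\textwidth}>{\raggedright\arraybackslash}p{.42\textwidth}>{\raggedright\arraybackslash}p{.32\textwidth}@{}}
\toprule
Task & \citet{aggarwal2026b} & This paper\\
\midrule
Index of a weight & Window, restart length, and rate & Scale\\
Base learner & Restarted AdaGrad, using a lemma of \citep{aggarwal2026a} & Clipped gradient descent, fixed step\\
Localization & Sleeping experts, polynomial prior, dyadic cover & Add $1/T$ to each weight\\
Unknown magnitude & Master resets, a phase count outside an exceptional event, a rate chosen per phase & Sliding window, one deterministic comparison scale\\
Calibration & Proportional allocation, doubling, repeated crossing bounds & Running maximum, one supermartingale\\
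Passage to true regret & A $p$th-moment martingale inequality & Conditional unbiasedness\\
Arithmetic per round & $O(d\log T+\log^3T)$ & $O(d\log T)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Setup and Information Model}\label{sec:setup}
The learner is given a horizon $T\ge2$ and a closed convex set $\X\subset\R^d$ of diameter $D\in(0,\infty)$, with Euclidean projection $\Pi_\X$. In round $t$ it plays $x_t\in\X$ and sees one vector $g_t$. Let $\F_t$ be the history after round $t$, and call a round-$t$ quantity predictable if it is $\F_{t-1}$-measurable. The decision $x_t$ is predictable. So are the convex loss $\ell_t$ and its selected subgradients, whose norms are at most $G$ on $\X$. With $v_t\in\partial\ell_t(x_t)$ denoting the selection at $x_t$, we assume that almost surely
\begin{equation}\label{eq:model}
 \E[g_t\mid\F_{t-1}]=v_t,\qquad \|v_t\|\le G,\qquad
 \E[\|g_t-v_t\|^p\mid\F_{t-1}]\le\sigma^p.
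\end{equation}
The constants $G,\sigma\ge0$ and $p\in(1,2]$ are hidden from the learner. Jensen's inequality gives $\E\|g_t\|\le G+\sigma$.

A fixed interval $I\subseteq\{1,\ldots,T\}$ and fixed points $u_t\in\X$ determine
\[
 \Reg_I(u)=\sum_{t\in I}[\ell_t(x_t)-\ell_t(u_t)],\qquad
 P_I=\sum_{t:\ t-1,\,t\in I}\|u_t-u_{t-1}\|.
\]
By convexity,
\begin{equation}\label{eq:linearization}
 \ell_t(x_t)-\ell_t(u_t)\le\langle v_t,x_t-u_t\rangle\le GD.
\end{equation}
Logarithms are natural unless marked otherwise, so $L\ge\log4>1$.

\paragraph{Clipping and base trajectories.}
For $b>0$ define
\begin{equation}\label{eq:clip}
 \hat g_{t,b}=\frac{g_t}{\max\{b,\|g_t\|\}},\qquad
 \psi_{t,b}=\min\left\{\frac{\|g_t\|}{b},\frac{\|g_t\|^2}{b^2}\right\},\qquad
 h_b=4\Bigl(\frac Gb\Bigr)^2+4\Bigl(\frac\sigma b\Bigr)^p.
\end{equation}
Thus $\|\hat g_{t,b}\|=\min\{1,\|g_t\|/b\}$. Every clipping error and second-order term below is charged to $\psi_{t,b}$.

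\begin{lemma}[Clipping bounds]\label{lem:clip}
For every $b>0$,
\[
 \|\hat g_{t,b}\|^2\le\psi_{t,b},\qquad
 \|g_t/b-\hat g_{t,b}\|\le\psi_{t,b}.
\]
Under \eqref{eq:model}, also $\E[\psi_{t,b}\mid\F_{t-1}]\le h_b$.
\end{lemma}

\begin{proposition}[Base comparison]\label{prop:base}
Let $J\subseteq I$ be an interval, and let points $y_t\in\X$ satisfy $y_{t+1}=\Pi_\X(y_t-D\hat g_{t,b})$ for $t\in J$. On every sample path,
\[
 \frac1D\sum_{t\in J}\langle\hat g_{t,b},y_t-u_t\rangle
 \le\Lambda_I+\frac12\sum_{t\in J}\psi_{t,b}.
\]
\end{proposition}
Both statements are routine and are proved in Appendix~\ref{app:prelim}.

\section{Algorithm and Interval-Dynamic Guarantees}\label{sec:algorithm}
\subsection{The fixed-share master}
A \emph{scale} is a number $b=2^j$ with $j\in\mathbb Z$. Each scale has a point $y_{t,b}$, a weight $w_{t,b}$, a counter $c_{t,b}$, and a penalty $a_{t,b}$. Fix $x_0\in\X$ and set
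\begin{equation}\label{eq:init}
 y_{1,b}=x_0,\qquad w_{1,b}=1/T,\qquad c_{1,b}=T^{-2},\qquad
 a_{t,b}=\max_{r\le t}c_{r,b}.
\end{equation}
Let $S_t=\sum_{r<t}\|g_r\|$. In round $t$, scale $b$ is
\begin{equation}\label{eq:status}
 \text{\emph{waiting} if }S_t<b,\qquad
 \text{\emph{retired} if }S_t>T^2b\text{ or }a_{t,b}>1,\qquad
 \text{\emph{active} otherwise.}
\end{equation}
Only active scales change their state. Since $S_t$ and $a_{t,b}$ never decrease, the waiting, active, and retired rounds of a scale form three consecutive intervals, in that order, some of which may be empty.

Let $\A_t$ be the set of active scales. If it is empty, the learner plays $x_0$. Otherwise it plays the convex combination $x_t$ given by
\begin{equation}\label{eq:prediction}
 \Phi_t=\sum_{b\in\A_t}w_{t,b},\qquad
 \pi_{t,b}=\frac{w_{t,b}}{\Phi_t},\qquad
 x_t=\frac{\sum_{b\in\A_t}(\pi_{t,b}/b)\,y_{t,b}}{\sum_{b\in\A_t}\pi_{t,b}/b}.
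\end{equation}
After seeing $g_t$, each active scale computes
\begin{equation}\label{eq:scores}
 z_{t,b}=\langle\hat g_{t,b},x_t-y_{t,b}\rangle/D\in[-1,1],\qquad
 Z_{t,b}=\min\{1,\pi_{t,b}\psi_{t,b}\},
\end{equation}
and updates
\begin{align}
 y_{t+1,b}&=\Pi_\X(y_{t,b}-D\hat g_{t,b}),\label{eq:point}\\
 w_{t+1,b}&=\pi_{t,b}\left(1+\frac{z_{t,b}-a_{t,b}}4\right)+\frac1T,\label{eq:weight}\\
 c_{t+1,b}&=\max\bigl\{T^{-2},\ c_{t,b}\exp(Z_{t,b}-\pi_{t,b}a_{t,b})\bigr\}.\label{eq:counter}
\end{align}
Here $Z_{t,b}$ is the clipping bias charged to scale $b$, and $\pi_{t,b}a_{t,b}$ is the penalty it pays. For inactive scales put $\pi_{t,b}=Z_{t,b}=0$, so that \eqref{eq:counter} holds for all $t$ and $b$.

\begin{algorithm}[t]
\caption{Fixed share over clipped gradient descent, with calibrated penalties}\label{alg:main}
\KwInput{$T\ge2$, $\X$, $D$, and any $x_0\in\X$}
Every scale starts in the state \eqref{eq:init}\;
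\For{$t=1,\ldots,T$}{
 Find the active set $\A_t$ from \eqref{eq:status}\;
 Play $x_t$ from \eqref{eq:prediction}, or $x_0$ if $\A_t=\emptyset$, and observe $g_t$\;
 Apply \eqref{eq:scores}--\eqref{eq:counter} to each $b\in\A_t$ and set $a_{t+1,b}=\max\{a_{t,b},c_{t+1,b}\}$\;
}
\end{algorithm}

The state and status of each scale are predictable, and hence so are $\pi_{t,b}$ and $x_t$. Scales above $S_t$ are still in their initial state, and scales below $S_t/T^2$ are never used again. At most $2\log_2T+1$ scales therefore need to be stored. A round takes at most that many projections and $O(d\log T)$ other real-arithmetic operations.

\subsection{Calibration inequalities and the local theorem}
The first lemma compares the learner with one scale. It uses no assumption on the gradients or on the rounds before the interval.

\begin{lemma}[Pathwise comparison with an active scale]\label{lem:master}
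If $b$ is active throughout $J=[t_0,t_1]$, then
\begin{equation}\label{eq:master}
 \sum_{t\in J}z_{t,b}\le41L^2+\frac12\sum_{t\in J}(\psi_{t,b}+3a_{t,b}).
\end{equation}
\end{lemma}
\begin{proof}
\textbf{Ranges.} An active scale $k$ has $c_{t,k}\le a_{t,k}\le1$. Its multiplier in \eqref{eq:weight} thus lies in $[1/2,5/4]$, and its counter grows by a factor of at most $e$. Consequently, for all $t$ and $k$,
\begin{equation}\label{eq:ranges}
 1/T\le w_{t,k}\le2,\qquad T^{-2}\le c_{t,k}\le e.
\end{equation}
Two scales active in round $t$ both lie in $[S_t/T^2,S_t]$. For $t\in J$, the set $\A_t$ is therefore contained in the set $\N$ of scales in $[b/T^2,bT^2]$, and $|\N|\le4\log_2T+1\le6L$.

\textbf{Normalizers.} Let $t_0\le t<t_1$. The choice of $x_t$ gives $\sum_{k\in\A_t}\pi_{t,k}\langle g_t/k,x_t-y_{t,k}\rangle=0$. By Lemma~\ref{lem:clip},
\[
 \sum_{k\in\A_t}\pi_{t,k}z_{t,k}
 =\frac1D\sum_{k\in\A_t}\pi_{t,k}\langle\hat g_{t,k}-g_t/k,\,x_t-y_{t,k}\rangle
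 \le\sum_{k\in\A_t}\pi_{t,k}\psi_{t,k}.
\]
The left side is also at most one. Since $\min\{1,\cdot\}$ is subadditive on $[0,\infty)$, the left side is at most $\sum_{k\in\A_t}Z_{t,k}$. Now sum \eqref{eq:weight}. A newly active scale has weight $1/T$, and retirement only removes positive terms, so
\[
 \Phi_{t+1}\le1+\frac14\sum_{k\in\A_t}(Z_{t,k}-\pi_{t,k}a_{t,k})+\frac{|\A_{t+1}|}T
 \le1+\frac14\sum_{k\in\N}\log\frac{c_{t+1,k}}{c_{t,k}}+\frac{6L}T.
\]
The second step uses \eqref{eq:counter}; inactive scales contribute zero. Apply $\log x\le x-1$ and sum over $t$. By \eqref{eq:ranges}, the terms of each counter telescope to at most $\log(eT^2)\le2L$. Hence
\begin{equation}\label{eq:normalizers}
 4\sum_{t=t_0+1}^{t_1}\log\Phi_t\le12L^2+24L.
\end{equation}

\textbf{The weight of $b$.} Omit the subscript $b$. We have $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, because the difference vanishes at zero and has derivative $x(1+2x)/(1+x)$. Also $(z_t-a_t)^2\le2z_t^2+2a_t^2\le2\psi_t+2a_t$ for $t\in J$. These facts and \eqref{eq:weight} give
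\[
 z_t-\frac{\psi_t+3a_t}2\le4\log\left(1+\frac{z_t-a_t}4\right)
 \le4\log\frac{w_{t+1}}{w_t}+4\log\Phi_t.
\]
Sum over $t_0<t\le t_1$, and use $z_{t_0}\le1$ for the first round. By \eqref{eq:ranges}, the weight terms telescope to at most $4\log(2T)=4L$. With \eqref{eq:normalizers}, the total is at most $1+28L+12L^2\le41L^2$.
\end{proof}

The second lemma shows that the penalty does not grow much beyond the moment bound $h_b$. We use Ville's inequality (see \citep{howard2020}): a nonnegative supermartingale $(Y_t)_{t\ge j}$ satisfies $\Pr(\sup_tY_t\ge x)\le\E Y_j/x$ for all $x>0$.

\begin{lemma}[Expected largest penalty]\label{lem:penalty}
Under \eqref{eq:model}, every scale satisfies $\E a_{T,b}\le24h_b+6/T$.
\end{lemma}
\begin{proof}
Omit the subscript $b$, and put $\theta=4h+1/T$. Convexity gives $e^{2x}\le1+8x$ on $[0,1]$. Since $Z_t\le\pi_t\psi_t$ and $\pi_t$ is predictable, Lemma~\ref{lem:clip} yields
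$\E[e^{2Z_t}\mid\F_{t-1}]\le1+8\pi_th\le e^{2\pi_t\theta}$.
Squaring \eqref{eq:counter} and bounding the maximum by a sum, we obtain
\begin{equation}\label{eq:drift}
 \E[c_{t+1}^2\mid\F_{t-1}]\le c_t^2+T^{-4}
 \qquad\text{on the event }\{a_t\ge\theta\}.
\end{equation}
Let $\tau$ be the first $t\le T$ with $c_t\ge\theta$, or $\infty$ if there is none. Then $\tau\ge2$, because $c_1<\theta$. On the event $\{\tau=j\}\in\F_{j-1}$ we have $c_j\le ec_{j-1}<e\theta$, and $a_t\ge\theta$ for all $t\ge j$. By \eqref{eq:drift},
\[
 Y_t=\ind\{\tau=j\}\bigl[c_t^2+(T-t)T^{-4}\bigr],\qquad j\le t\le T,
\]
is a nonnegative supermartingale for the filtration $(\F_{t-1})$. As $e^2\theta^2+T^{-3}\le9\theta^2$, it satisfies $\E Y_j\le9\theta^2\Pr(\tau=j)$.

If $a_T>\lambda\ge\theta$, then $\tau\le T$ and $c_t>\lambda$ for some $t\in[\tau,T]$. Ville's inequality, summed over $j$, therefore gives $\Pr(a_T>\lambda)\le9\theta^2/\lambda^2$. It follows that
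\[
 \E a_T\le3\theta+\int_{3\theta}^\infty\frac{9\theta^2}{\lambda^2}\,d\lambda=6\theta.\qedhere
\]
\end{proof}

\begin{theorem}[Regret bound at one scale]\label{thm:scale}
Assume \eqref{eq:model}. For every scale $b\ge G+\sigma$, every fixed interval $I$, and every fixed comparator path, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:scale}
 \E\Reg_I(u)\le62\,bD\,(\Lambda_I+L^2+nh_b).
\end{equation}
\end{theorem}
\begin{proof}
Omit the subscript $b$. Split $I$ into the random intervals $W$, $J$, and $R$ on which $b$ is waiting, active, and retired. The event $\{t\in R\}$ and the vector $x_t-u_t$ are predictable, so outside $R$ we may replace $v_t$ by $g_t$ in expectation. On $R$ we use $GD\le bD$. By \eqref{eq:linearization} and Lemma~\ref{lem:clip},
\begin{equation}\label{eq:split}
 \frac{\E\Reg_I(u)}{bD}
 \le\E|R|+\E\sum_{t\in W\cup J}\frac{\langle g_t/b,x_t-u_t\rangle}{D}
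 \le\E|R|+nh+\E\sum_{t\in W\cup J}\frac{\langle\hat g_t,x_t-u_t\rangle}D.
\end{equation}

\textbf{Waiting rounds.} If $W$ is nonempty, let $m$ be its last round. Its contribution to the last sum is at most $\sum_{t\le m}\|\hat g_t\|\le S_m/b+1\le2$.

\textbf{Active rounds.} Here $\langle\hat g_t,x_t-u_t\rangle/D=z_t+\langle\hat g_t,y_t-u_t\rangle/D$. Lemma~\ref{lem:master} and Proposition~\ref{prop:base} hold pathwise, so they apply to the random interval $J$. Its contribution is at most
\[
 41L^2+\Lambda_I+\sum_{t\in I}\psi_t+\frac32na_T.
\]

\textbf{Retired rounds.} We have $\E S_t\le T(G+\sigma)\le Tb$. Markov's inequality gives
\[
 \E|R|\le\sum_{t\in I}\bigl[\Pr(S_t>T^2b)+\Pr(a_t>1)\bigr]\le1+n\E a_T.
\]

Insert these three bounds in \eqref{eq:split}. Using $\E\psi_t\le h$, Lemma~\ref{lem:penalty}, and $n\le T$,
\[
 \frac{\E\Reg_I(u)}{bD}\le\Lambda_I+41L^2+3+2nh+\frac52n\E a_T
 \le\Lambda_I+41L^2+18+62nh.
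\]
Since $L>1$, this proves \eqref{eq:scale}.
\end{proof}

\subsection{Dynamic regret and its consequences}
\begin{theorem}[Interval-dynamic regret]\label{thm:main}
Assume \eqref{eq:model}. Algorithm~\ref{alg:main}, which is given none of $G,\sigma,p,I,P_I$, satisfies
\begin{align}
 \E\Reg_I(u)&\le\min\Bigl\{GDn,\ 620\Bigl[GD\sqrt{n(\Lambda_I+L^2)}
 +\sigma Dn^{1/p}(\Lambda_I+L^2)^\rho\Bigr]\Bigr\}\label{eq:main}\\
 &\le\min\Bigl\{GDn,\ 620\Bigl[\B_I(\Lambda_I)+GD\sqrt n\,L
 +\sigma Dn^{1/p}L^{2\rho}\Bigr]\Bigr\}\label{eq:main-separated}
\end{align}
for every fixed interval $I$ and every fixed comparator path.
\end{theorem}
\begin{proof}
The bound $GDn$ follows from \eqref{eq:linearization}. Put $q=\Lambda_I+L^2$. If $G=0$ or $q>n$, then $GDn\le\B_I(q)$ and \eqref{eq:main} follows. Otherwise let
\[
 \beta_1=G\sqrt{n/q},\qquad \beta_2=\sigma(n/q)^{1/p},\qquad
 \beta=\beta_1+\beta_2\ge G+\sigma>0,
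\]
and take the scale $b\in[\beta,2\beta)$. Then
$nh_b\le4q[(\beta_1/\beta)^2+(\beta_2/\beta)^p]\le4q$.
Theorem~\ref{thm:scale} bounds the expected regret by $62\cdot2\beta D\cdot5q=620\,\B_I(q)$, which is \eqref{eq:main}. Subadditivity of $x^{1/2}$ and $x^\rho$ gives \eqref{eq:main-separated}.
\end{proof}

The two corollaries of the main theorem in \citep{aggarwal2026b} carry over.
\begin{corollary}[Static comparators and partitions]\label{cor:static}
Let $U(I)$ denote the right side of \eqref{eq:main}. A constant comparator has $\E\Reg_I(u)\le\min\{GDn,\,620\,\B_I(1+L^2)\}$. For any fixed comparator path and any deterministic partition $\mathcal Q$ of $I$ into intervals, $\E\Reg_I(u)\le\sum_{J\in\mathcal Q}U(J)$.
\end{corollary}
\begin{proof}
The first claim is the case $\Lambda_I=1$. For the second, regret is additive over the pieces, and Theorem~\ref{thm:main} applies to each piece in the same run.
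\end{proof}

\section{Conclusions}\label{sec:conclusion}
The parameter-free interval-dynamic guarantee under heavy-tailed noise follows from a fixed-share calculation and one maximal inequality. A floor on the weights lets any active scale take over quickly, and a floor on the counters keeps earlier rounds out of the calibration cost. The squared logarithm arises only in \eqref{eq:normalizers}, as the number of neighboring scales times the logarithmic range of a counter. We have not settled whether it can be reduced to the cost $1+\log(T/n)$ that \citet{aggarwal2026b} obtains when $G,\sigma,p$ are known.

\appendices
\section{Clipping bounds and the base comparison}\label{app:prelim}
\subsection{Proof of Lemma~\ref{lem:clip}}
Let $r=\|g_t\|/b$. If $r\le1$, then $\hat g_{t,b}=g_t/b$ and $\psi_{t,b}=r^2$. If $r>1$, then $\|\hat g_{t,b}\|=1$, $\|g_t/b-\hat g_{t,b}\|=r-1$, and $\psi_{t,b}=r$. This proves the two pathwise bounds.

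On $[0,\infty)$, the function $\min\{x,x^2\}$ is nondecreasing and is at most both $x^2$ and $x^p$. Since $r\le\max\{2G/b,\ 2\|g_t-v_t\|/b\}$,
\[
 \psi_{t,b}\le(2G/b)^2+(2\|g_t-v_t\|/b)^p.
\]
Take conditional expectations and use \eqref{eq:model} with $2^p\le4$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:base}}
Projection does not increase the distance to $u_t\in\X$. Expanding the square and using Lemma~\ref{lem:clip} gives, for $t\in J$,
\[
 \frac{\langle\hat g_{t,b},y_t-u_t\rangle}D
 \le\frac{\|y_t-u_t\|^2-\|y_{t+1}-u_t\|^2}{2D^2}+\frac{\psi_{t,b}}2.
\]
All distances in $\X$ are at most $D$, so $\|y_t-u_t\|^2-\|y_t-u_{t-1}\|^2\le2D\|u_t-u_{t-1}\|$. The first terms on the right therefore sum over $J$ to at most $1/2+P_I/D\le\Lambda_I$.\hfill$\square$

\end{document}
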